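\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}

\numberwithin{equation}{section}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}

\theoremstyle{definition}
\newtheorem{Example}[Th]{Example}
\newtheorem{df}[Th]{Definition}

\theoremstyle{remark}
\newtheorem{Remark}[Th]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nr}[1]{\langle #1\rangle}

\begin{document}

\title{STRONG MINIMIZERS ON A TIME SCALE\\ AND DIOPHANTINE APPROXIMATION}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the Weierstrass condition can be improved on the time scale $\{1/n:n\in\N\}\cup\{0\}$. For smooth coercive state-independent Lagrangians with three nondegenerate wells, under a transversality assumption, we give a necessary and sufficient condition for the extremal in the middle well to be a strong local minimizer. The condition is a Diophantine inequality. Polynomial examples show that the arithmetic cannot be removed: the threshold for strong minimality can be $\liminf n\dist(n\beta,\mathbb{Z})$ for any prescribed $\beta$. A second family, convex in the velocity, shows a similar dependence on arithmetic. Consequently, no countable list of closed or semialgebraic necessary conditions is sufficient for polynomial Lagrangians on this time scale, with or without convexity.
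\end{abstract}

\section{Introduction}

The calculus on time scales contains the differential and the difference calculus as particular cases, and also covers sets of times that behave like neither \cite{BP}.

Its variational theory began with weak minimizers. The Euler--Lagrange and Legendre conditions are due to Bohner \cite{Bo}; second order conditions for variable endpoints and a weak maximum principle are due to Hilscher and Zeidan \cite{HZ1,HZ2}. Strong minimizers were introduced by Malinowska and Torres \cite{MT}. They separated the two notions by a polynomial, state-independent Lagrangian on
\begin{equation}\label{T}
\T=\{1/n:n\in\N\}\cup\{0\},
\end{equation}
and they proved the Weierstrass condition on any time scale, assuming convexity in the velocity at right-scattered points. Strong maximum principles came later \cite{BT,BKLS}. The principle of Bourdin and Tr\'elat \cite{BT} needs no convexity, and gives maximization of the Hamiltonian at almost every right-dense point. For discrete approximations with small step, an approximate maximum principle is also available \cite{MS}.

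On \eqref{T}, the conditions of \cite{MT} and \cite{BT} do not distinguish strong minimizers from weak ones. The convexity assumption of \cite{MT} extends to $t=0$ by continuity, and then implies the Weierstrass inequality along every function. The only right-dense point has measure zero, so \cite{BT} gives only the Euler--Lagrange equation. One may hope for a better condition of the classical kind, at least for state-independent Lagrangians. For these, on a real interval, the Euler--Lagrange and Weierstrass conditions together are necessary and sufficient.

Here we find the missing condition for a class of such Lagrangians, and show that it is arithmetic. Section~\ref{sec:ts} collects the facts about \eqref{T} that we use. In Section~\ref{sec:main} we characterize strong minimality for three-well Lagrangians satisfying hypotheses (H1)--(H3) below (cf.\ Theorem~\ref{main}). The criterion involves the distance of a nearly quadratic sequence from the integers. We then realize prescribed approximation problems by polynomial Lagrangians (cf.\ Theorem~\ref{poly}), and give a related family that satisfies the convexity assumption of \cite{MT} (cf.\ Theorem~\ref{conv}). This limits the possible improvements of the Weierstrass condition (cf.\ Corollary~\ref{limit}). In Section~\ref{sec:sp} the theorems of Hurwitz, Markov, Roth and Jarn\'{\i}k become statements about strong minimizers.

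Three ideas are borrowed. Our lower bounds start from Lagrangian duality for separable nonconvex problems \cite{AE}. Excluding algebraic criteria by means of a family with parameters goes back to Arnold's work on Lyapunov stability \cite{Ar}. Approximation constants were used as an obstruction to deciding positivity of linear recurrences by Ouaknine and Worrell \cite{OW}.

\section{Time Scales Calculus}
\label{sec:ts}

We use the notation of \cite{BP}. Unless stated otherwise, $\T$ is the time scale \eqref{T}. On $\T^\kappa=\T\setminus\{1\}$ the forward jump and the graininess are
\[
\sigma(t)=\frac{t}{1-t},\qquad \mu(t)=\frac{t^2}{1-t},
\]
and we use these formulas for real $t$ near $0$ as well. For $x:\T\to\R$ write $x_n=x(1/n)$. At $t=1/n$, $n\ge2$, we have $x^\sigma(t)=x_{n-1}$ and $x^\Delta(t)=n(n-1)(x_{n-1}-x_n)$. The function $x$ belongs to $C^1_{prd}$ when it is continuous at $0$ and $x^\Delta(1/n)$ converges. The delta integral of $u$ over $S\subset\T^\kappa$ is $\sum_{t\in S}\mu(t)u(t)$.

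Put
\begin{equation}\label{null}
\cN(t,x,v)=t^2v^2-2(1-t)xv+x^2 .
\end{equation}
The product rule gives $\cN(t,x^\sigma,x^\Delta)=-\big((1-t)x^2\big)^\Delta$. Hence $\cN$ is a null Lagrangian: its integral vanishes whenever $x(0)=0$.

Let $\nr{y}$ be the distance from $y$ to the nearest integer. Since $|1/y-1/N|=|N-y|/(Ny)$,
\begin{equation}\label{dist}
\dist(1/y,\T)=(1+o(1))\,\nr{y}/y^2\qquad(y\to+\infty).
\end{equation}

Smooth will always mean $C^\infty$.

\begin{Lemma}\label{ext}
Let $k(t,\lambda)$ be smooth near $(0,0)$. There is a function $I(s,\lambda)$, smooth near $(0,0)$, that equals $\int_0^sk(\xi,\lambda)\Delta\xi$ for small $s\in\T$ and satisfies
\[
I(s,\lambda)=k(0,\lambda)s+\tfrac12k_t(0,\lambda)s^2+O(|s|^3).
\]
\end{Lemma}

\begin{proof}
The function $(t^i)^\Delta=it^{i-1}+O(t^i)$ is smooth near $0$. We can therefore find smooth coefficients $c_i(\lambda)$, recursively, such that the formal series $\sum_{i\ge1}c_i(\lambda)(t^i)^\Delta$ is the Taylor series of $k$ in $t$. The first two are $k(0,\lambda)$ and $k_t(0,\lambda)/2$. Borel's lemma gives a smooth $I_1(s,\lambda)$ whose Taylor series in $s$ is $\sum c_i(\lambda)s^i$.

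The difference $I_1^\Delta-k$ and each of its $\lambda$-derivatives are $O(t^p)$ for every $p$. Hence
\[
d_N(\lambda)=\int_0^{1/N}k(\xi,\lambda)\Delta\xi-I_1(1/N,\lambda)
\]
and each of its derivatives are $O(N^{-p})$ for every $p$. Take a smooth $\zeta$ supported in $[-\frac14,\frac14]$ with $\zeta(0)=1$. Then $I=I_1+\sum_{N\ge N_0}d_N(\lambda)\zeta(N^2(s-1/N))$, with $N_0$ large, has the required properties.
\end{proof}

\section{The Corrected Weierstrass Condition}
\label{sec:main}

We consider the problem
\begin{equation}\label{vp}
\text{minimize}\quad \cL[x]=\int_0^1f(t,x^\sigma(t),x^\Delta(t))\Delta t,\qquad x(0)=x(1)=0 .
\end{equation}
The admissible functions are those of $C^1_{prd}$ that satisfy the boundary conditions. On \eqref{T} the strong and weak norms of \cite{MT} are $\|x\|_0=\max|x|$ and $\|x\|_1=\|x\|_0+\sup|x^\Delta|$.

\begin{df}[\cite{MT}]
An admissible $\bar x$ is a \emph{strong} (respectively \emph{weak}) \emph{local minimizer} if it minimizes $\cL$ among the admissible functions in some $\|\cdot\|_0$-ball (respectively $\|\cdot\|_1$-ball) centered at $\bar x$.
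\end{df}

Throughout, $\bar x=0$. The Weierstrass condition for $\bar x$ reads $E(t,0,0,q)\ge0$, where
\[
E(t,x,v,q)=f(t,x,q)-f(t,x,v)-(q-v)f_v(t,x,v).
\]

Our variations combine a needle at one point $t$ with a slope of the opposite sign on an initial segment $[0,s)$. For $s,t\in\T$ with $0<s<t<1$, define the \emph{phase} of $\xi\in\T^\kappa$ by
\[
j(\xi)=-\ \text{ if }\xi<s,\qquad j(\xi)=+\ \text{ if }\xi=t,\qquad j(\xi)=0\ \text{ otherwise}.
\]
The following computation shows where arithmetic enters.

\begin{Example}\label{model}
Let $\alpha>0$, $\beta,c\in[0,1]$, and let $\tau\ge1$ be an integer. Put $a(t)=(1-t)/(\alpha+\beta t)$ and $r(t)=\mu(t)a(t)$, so that $r(1/n)=1/(\alpha n^2+\beta n)$. Consider the three parabolas
\begin{gather*}
w_0(t,v)=v^2,\qquad w_-(t,v)=(v+1)^2+t+\sigma(t),\\
w_+(t,v)=(v-2a(t))^2-2\mu(t)a(t)^2-2c^2t^{2\tau}\mu(t)^3a(t)^4 .
\end{gather*}
We minimize $\int_0^1w_{j(\xi)}(\xi,u(\xi))\Delta\xi$ subject to $\int_0^1u\,\Delta\xi=0$. Let $z(\xi)$ be the minimum point of $w_{j(\xi)}(\xi,\cdot)$. Then $\int_0^1z\,\Delta\xi=2r(t)-s$, so the minimizer is $u=z+s-2r(t)$ by the Cauchy--Schwarz inequality. Since $\int_0^s(\xi+\sigma(\xi))\Delta\xi=s^2$, the minimum is
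\begin{equation}\label{mod}
(s-2r)^2+s^2-2r^2-2c^2t^{2\tau}r^4=2(s-r)^2-2c^2t^{2\tau}r^4,
\end{equation}
with $r=r(t)$. It is negative exactly when $s$ is within $ct^\tau r^2$ of $r$. As $s$ must belong to $\T$, this requires $\alpha n^2+\beta n$ to be close to an integer.
\end{Example}

Let now $f=f(t,v)$ be a smooth Lagrangian, independent of $x$, such that:
\begin{itemize}
\item[(H1)] $f(t,0)=f_v(t,0)=0$ and $f_{vv}(t,0)>0$ for $t\in[0,1]$.
\item[(H2)] $f(0,\cdot)$ is nonnegative and has exactly three zeros $v_-<v_0=0<v_+$, with $f_{vv}(0,v_\pm)>0$. Moreover $f(t,v)\ge|v|$ for large $|v|$, uniformly in $t\in[0,1]$.
\item[(H3)] $f_t(0,v_-)>0$.
\end{itemize}
Then $\bar x$ is a weak local minimizer, $E(t,0,0,q)=f(t,q)$, and the Weierstrass condition holds at the right-dense point $0$.

Fix small disjoint compact intervals $J_j$ centered at $v_j$, with $f_{vv}>0$ on $[0,1]\times J_0$ and on $\{0\}\times J_\pm$. For $s,t\in\T$ with $0<s<t<1$, let $F(t,s)$ be the infimum of $\cL[x]$ over the admissible $x$ with $x^\Delta(\xi)\in J_{j(\xi)}$ for all $\xi\in\T^\kappa$. The \emph{corrected excess} is
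\[
\cE_n=\inf\{F(1/n,s):\ s\in\T,\ 0<s<1/n\}.
\]

\begin{Th}[Necessary and sufficient condition for three wells]\label{main}
Assume {\rm(H1)--(H3)}. Then $\bar x=0$ is a strong local minimizer of \eqref{vp} if and only if $\cE_n\ge0$ for all sufficiently large $n$. Moreover,
\begin{equation}\label{asym}
\cE_n=m(1/n)+(C+o(1))\,\frac{\nr{\varphi_n}^2}{n^8},
\end{equation}
where $C>0$, $\varphi_n=\alpha n^2+\beta n+\gamma+O(1/n)$ for some real constants $\alpha>0$, $\beta$, $\gamma$, and $m$ is smooth near $0$. For some $C'>0$,
\begin{equation}\label{m}
m(t)=\mu(t)\min_{q\in J_+}E(t,0,0,q)+C't^4+O(t^5).
\end{equation}
\end{Th}

\begin{proof}
We first compute $F$. Put
\[
A=f_t(0,v_-),\qquad b=-v_-,\qquad D=\int_0^1\frac{\Delta\xi}{f_{vv}(\xi,0)} .
\]
These numbers are positive. For $(t,\lambda)$ near the origin let
\[
h_j(t,\lambda)=\min_{v\in J_j}\big(f(t,v)+\lambda v\big);
\]
for $j=0$ we allow all $t\in[0,1]$. By the implicit function theorem, the minimum is attained at a unique interior point $u_j(t,\lambda)$, the functions $u_j$ and $h_j$ are smooth, and $\partial_\lambda h_j=u_j$. We have $u_\pm=v_\pm+O(|t|+|\lambda|)$ and $u_0=-\lambda/f_{vv}(t,0)+O(\lambda^2)$. The differences $k_\pm=h_\pm-h_0$ satisfy
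\begin{align}
k_-(t,\lambda)&=At-b\lambda+O(t^2+\lambda^2),\label{km}\\
k_+(t,\lambda)&=k_+(t,0)+v_+\lambda+O\big(|\lambda|(|t|+|\lambda|)\big),\label{kp}
\end{align}
and $k_+(t,0)=\min_{q\in J_+}E(t,0,0,q)$. Apply Lemma~\ref{ext} to $k_-$ and define the smooth function
\[
\Phi(t,s,\lambda)=\int_0^1h_0(\xi,\lambda)\Delta\xi+I(s,\lambda)+\mu(t)k_+(t,\lambda).
\]
Then
\begin{equation}\label{quad}
\Phi(0,s,\lambda)=\tfrac12As^2-bs\lambda-\tfrac12D\lambda^2+O(|s|^3+|\lambda|^3).
\end{equation}
We work in a neighborhood of the origin where $\Phi_{ss}>0>\Phi_{\lambda\lambda}$. The equation $\Phi_\lambda=0$ has a smooth solution $\lambda(t,s)=O(|s|+t^2)$.

For small $s<t$ in $\T\setminus\{0\}$ we have $\Phi(t,s,\lambda)=\int_0^1h_{j(\xi)}(\xi,\lambda)\Delta\xi$. Admissible functions satisfy $\int_0^1x^\Delta\Delta\xi=0$, so $F(t,s)\ge\Phi(t,s,\lambda)$. For $\lambda=\lambda(t,s)$, consider the function given by $x(0)=0$ and
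\begin{equation}\label{opt}
x^\Delta(\xi)=u_{j(\xi)}(\xi,\lambda)=v_{j(\xi)}+O(t).
\end{equation}
It is admissible, because $x(1)=\Phi_\lambda=0$, and it attains this lower bound. Thus
\[
F(t,s)=\Phi(t,s,\lambda(t,s)),
\]
and we use this formula to define $F$ for all small real $t,s$. The function \eqref{opt} has $\|x\|_0=O(t)$. Therefore $\cE_n\ge0$ for large $n$ is necessary for strong minimality.

Next we prove the expansions. By \eqref{quad}, $\Phi(t,\cdot,\cdot)$ has a unique critical point $(s_*(t),\lambda_*(t))$ near the origin, and it is smooth in $t$. To leading order, the equations for this point are $As=b\lambda$ and $bs+D\lambda=v_+t^2$. With $\alpha=(AD+b^2)/(bv_+)$ we get
\begin{equation}\label{crit}
s_*(t)=\frac{t^2}{\alpha}+O(t^3),\qquad \lambda_*(t)=\frac{At^2}{b\alpha}+O(t^3).
\end{equation}
The critical value is
\begin{equation}\label{m2}
m(t):=F(t,s_*(t))=\mu(t)k_+(t,0)+\tfrac12v_+t^2\lambda_*(t)+O(t^5),
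\end{equation}
which gives \eqref{m}. At the origin, $F_{ss}=\Phi_{ss}-\Phi_{s\lambda}^2/\Phi_{\lambda\lambda}=A+b^2/D$. Hence $F(t,\cdot)$ is convex near $0$, and
\[
F(t,s)=m(t)+\big(\tfrac12(A+b^2/D)+o(1)\big)(s-s_*(t))^2\qquad(t,s\to0).
\]
Put $\varphi_n=1/s_*(1/n)$. It has the stated form, since $s_*(t)/t^2$ is smooth and equals $1/\alpha$ at $0$. Minimizing over $s\in\T$ and using \eqref{dist}, we obtain \eqref{asym} with $C=(A+b^2/D)/(2\alpha^4)$.

It remains to prove sufficiency. Suppose that $\cE_n\ge0$ whenever $1/n\le t_1$. We take $t_1\in\T\setminus\{0\}$ small enough for the estimates below; this choice depends only on $f$. If $x$ is admissible and $\|x\|_0$ is small, then $x^\Delta(\xi)\in J_0$ at the finitely many points $\xi>t_1$ of $\T^\kappa$. Thus the sets
\[
S=\{\xi>0:x^\Delta(\xi)\in J_-\},\qquad G=\{\xi>0:x^\Delta(\xi)\in J_+\}
\]
lie in $(0,t_1]$. By (H2), for $\xi\le t_1$, small $\lambda$ and $v\notin J_-\cup J_0\cup J_+$, we have $f(\xi,v)+\lambda v>0\ge h_0(\xi,\lambda)$. Consequently, for all small $\lambda$,
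\begin{equation}\label{dual}
\cL[x]\ge\int_0^1h_0(\xi,\lambda)\Delta\xi+\sum_{\xi\in S}\mu(\xi)k_-(\xi,\lambda)+\sum_{\xi\in G}\mu(\xi)k_+(\xi,\lambda).
\end{equation}
If $G$ is empty, then $\lambda=0$ and \eqref{km} give $\cL[x]\ge0$. Otherwise let $t=\max G$, write $s_*=s_*(t)$, and restrict $\lambda$ to
\[
U=[0.9\lambda_*(t),\,1.1\lambda_*(t)].
\]

First, we may replace $G$ by $\{t\}$ in \eqref{dual}. Indeed, let $\xi\in\T$ with $0<\xi\le t$. Our assumption and \eqref{asym} give $m(\xi)\ge-O(\xi^8)$. By \eqref{m2} and \eqref{crit},
\[
k_+(\xi,0)\ge-\tfrac12v_+\lambda_*(\xi)-O(\xi^3)\ge-\tfrac12v_+\lambda_*(t)-O(t^3).
\]
By \eqref{kp}, $k_+(\xi,\lambda)\ge0.4\,v_+\lambda_*(t)-O(t^3)>0$ for $\lambda\in U$.

Second, we may replace $S$ by an initial segment. For $\lambda\in U$, the number $\theta=b\lambda/A$ lies in $[0.89s_*,1.11s_*]$. By \eqref{km}, $k_-(\xi,\lambda)<0$ for $0\le\xi<0.8s_*$. For real $\xi\in[0.8s_*,t_1]$ we have $\lambda=O(\xi)$ and $3\xi-2\theta\ge\xi/5$, so
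\[
\partial_\xi\big(\mu(\xi)k_-(\xi,\lambda)\big)=A\xi\big(3\xi-2\theta+O(\xi^2)\big)>0 .
\]
Let $p$ be the number of points of $S$ in $[0.8s_*,1]$. Replace them by the $p$ smallest points of $\T\cap[0.8s_*,1]$, and adjoin all points of $\T$ below $0.8s_*$. Neither operation increases the sum over $S$. The new set is $\T\cap[0,s)$ for some $s\in\T$ with $s\le\sigma(t_1)$, and $s$ does not depend on $\lambda\in U$. Therefore
\[
\cL[x]\ge\tilde F(s),\qquad\text{where }\tilde F(\cdot)=\max_{\lambda\in U}\Phi(t,\cdot,\lambda).
\]

Finally, $\tilde F$ is convex on $[0,\sigma(t_1)]$, because $\Phi_{ss}>0$. Let $s_1\le s_*<s_2$ be consecutive points of $\T$. Then $s_2<t$ and $s_2-s_1=O(t^4)$. On a neighborhood of $[s_1,s_2]$ we have $\lambda(t,\cdot)=\lambda_*(t)+O(t^4)\in U$, so $\tilde F=F(t,\cdot)$ there. Thus $s_*$ is a local, hence global, minimum point of $\tilde F$. Since $s\notin(s_1,s_2)$, we conclude, with $t=1/n$, that
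\[
\cL[x]\ge\tilde F(s)\ge\min\{F(t,s_1),F(t,s_2)\}\ge\cE_n\ge0=\cL[\bar x].\qedhere
\]
\end{proof}

The arithmetic term in \eqref{asym} can be the decisive one, even when $f$ is a polynomial.

\begin{Th}[Polynomial Lagrangians]\label{poly}
Fix $\alpha>0$ and an integer $\tau\ge1$. There is a polynomial $f(t,v;\beta,c)$, with rational coefficients if $\alpha$ is rational, that satisfies {\rm(H1)--(H3)} for all $\beta,c\in[0,1]$ and has the following property. If
\[
\ell=\liminf_{n\to\infty}\,n^\tau\nr{\alpha n^2+\beta n},
\]
then $\bar x=0$ is a strong local minimizer of \eqref{vp} when $c<\ell$, and is not one when $c>\ell$.
\end{Th}

\begin{proof}
We use the notation of Example~\ref{model}. Put $K=2\tau+10$, $v_-=-1$, $v_+=2/\alpha$ and $P(v)=v(v-v_-)(v-v_+)$. Let $g_j(t,v)$ be the Taylor polynomial of degree $K-1$ in $t$, at $t=0$, of $w_j-v^2$. It is affine in $v$ and polynomial in $\beta,c$, and $g_0=0$. For $i=\pm$, let $\chi_i(v)$ be the Hermite interpolation polynomial of degree less than $3K$ such that $\chi_i-\delta_{ij}$ vanishes to order at least $K$ at each of the three points $v_j$. Define
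\[
f=v^2+\chi_-g_-+\chi_+g_++\Lambda P^K .
\]

Let $V_j$ be the closed set of those $v$ for which $v_j$ is a nearest zero of $P$. On $V_j$ the quotients $(\chi_i-\delta_{ij})g_i/P^K$ have no poles, and their numerators have degree at most $3K$ in $v$. They are thus bounded, uniformly for $t,\beta,c\in[0,1]$. As $K$ is even, a large integer $\Lambda$ gives
\begin{equation}\label{cell}
f(t,v)\ge v^2+g_j(t,v)\qquad(t\in[0,1],\ v\in V_j).
\end{equation}
At $t=0$ the right-hand side is $(v-v_j)^2$. For bounded $v$ we also have
\begin{equation}\label{jet}
f-w_0=O(v^K),\qquad f-w_\pm=O\big(t^K+(v-v_\pm)^K\big),
\end{equation}
the first for $t\in[0,1]$ and the second for small $t$. Now (H1)--(H3) follow from \eqref{cell} and \eqref{jet}.

Compare the problem defining $F(t,s)$ with that of Example~\ref{model}. By \eqref{opt} and the example, both minimizers have velocity $v_{j(\xi)}+O(t)$, so each is a competitor in the other problem. For such velocities the two integrands differ by $O(t^K)$, by \eqref{jet} and because $\xi\le t$ whenever $j(\xi)\neq0$. Hence $F(t,s)$ differs from \eqref{mod} by $O(t^K)$, uniformly in $s$. Note that $t^K=o(t^{2\tau}r^4)$. Taking $t=1/n$, minimizing over $s$ and using \eqref{dist}, we find
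\[
\cE_n=2t^{2\tau}r^4\Big[(1+o(1))\,n^{2\tau}\nr{\alpha n^2+\beta n}^2-c^2+o(1)\Big].
\]
The conclusion follows from Theorem~\ref{main}.
\end{proof}

\begin{Remark}
These examples can be made to satisfy the Weierstrass condition at every point. In \eqref{cell} the right-hand side is nonnegative for $j=0,-$, and is at least $-O(t^2)$ for $j=+$. Since $v\ge v_+/2$ on $V_+$, we get $f\ge-C_1t^2v^2$ on $[0,1]\times\R$ for some $C_1$. With $\cN$ from \eqref{null}, the Lagrangian $f+(C_1+1)\cN$ defines the same functional and has $E(t,0,0,q)\ge t^2q^2$.
\end{Remark}

If $f$ is state-independent and convex in $v$, every extremal is a global minimizer. Once the state is allowed to appear, convexity no longer removes the arithmetic.

\begin{Th}[Convex Lagrangians]\label{conv}
There is a polynomial $f(t,x,v;\beta)$ with rational coefficients such that, for every $\beta\in[0,1]$:
\begin{itemize}
\item[(i)] $f_{vv}\ge t^2$ on $[0,1]\times\R^2$, and $\bar x=0$ is a weak local minimizer of \eqref{vp};
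\item[(ii)] $\bar x$ is a strong local minimizer if $n^2\nr{\beta n}\to\infty$;
\item[(iii)] $\bar x$ is not a strong local minimizer if $\beta$ is rational.
\end{itemize}
\end{Th}

\begin{proof}
Put $\theta=2+\beta$, $\omega=1-t$ and $y=\omega x-t^2v$. Along a trajectory, at $t=1/n$, the variables $x$ and $y$ take the values $x_{n-1}$ and $\omega x_n$. Define
\[
Q=\big[x^2+\varepsilon(y-\omega t)^2\big]\big[(x-\theta t)^2+\varepsilon y^2\big],\qquad f=v^2Q-x^{24}+\Lambda\cN .
\]

We have $\partial_v^2(v^2Q)=R:=\partial_y^2[(\omega x-y)^2Q]$. If $\omega\in[0,1]$ is treated as an independent parameter, $R$ is a quartic form in $(t,x,y)$. For $t=0$ and $z=\sqrt\varepsilon\,y$ it equals
\[
\partial_z^2\big[(z-\sqrt\varepsilon\,\omega x)^2(x^2+z^2)^2\big].
\]
As $\varepsilon\to0$, this form tends to $2x^4+24x^2z^2+30z^4$. Fix a rational $\varepsilon>0$ for which it is positive definite for all $\omega\in[0,1]$. Homogeneity and compactness give $R\ge-C_2t^4$, uniformly in $\omega$ and $\beta$. So $f_{vv}\ge2\Lambda t^2-C_2t^4\ge t^2$ for a large integer $\Lambda$. The term $\Lambda\cN$ does not contribute to $\cL$.

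Let $x$ be admissible, with $\cL[x]<0=\cL[\bar x]$ and with $h=\|x\|_0$ small. Then $\int_0^1(x^\Delta)^2Q\,\Delta t\le h^{24}$. Call an index $i\ge2$ \emph{special} if one of the two factors of $Q$ is at most $h^8$ at $t=1/i$. At all other indices $Q\ge h^{16}$, so the Cauchy--Schwarz inequality gives
\[
\sum_{i\text{ not special}}|x_i-x_{i-1}|\le h^4 .
\]
Choose $k$ with $|x_k|=h$. Since $x_1=0$ and $x_i\to0$, there are a last special index $n\le k$ and a first special index $N>k$. Both $x_n$ and $x_{N-1}$ are within $h^4$ of $x_k$. It follows that the small factor is the first one at $n$ and the second one at $N$. Hence
\[
x_{n-1}=O(h^4),\qquad x_n=\frac1n+O(h^4),\qquad x_{N-1}=\frac\theta N+O(h^4).
\]
As $h\to0$, we obtain $n\sim1/h$, $N\sim\theta/h$ and $|x^\Delta(1/n)|\sim1/h$. The last relation is impossible when $\|x\|_1$ is small, which completes (i). We also obtain $1/n-\theta/N=O(h^4)$, so $\nr{\beta n}\le|N-\theta n|=O(n^{-2})$. This proves (ii).

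If $\beta$ is rational, take a large $n$ such that $N=\theta n$ is an integer. Let $x_i=1/n$ for $n\le i<N$, and $x_i=0$ otherwise. The derivative is nonzero only at $1/n$ and $1/N$, where $Q=0$. Thus $\cL[x]=-\int_0^1(x^\sigma)^{24}\Delta t<0$, while $\|x\|_0=1/n$.
\end{proof}

Let $\mathcal P_d$ be the space of real polynomials in $(t,x,v)$ of degree at most $d$, and let $\mathcal M\subset\mathcal P_d$ consist of those for which $\bar x=0$ is a strong local minimizer. We identify an optimality condition with the set of Lagrangians that satisfy it. The Euler--Lagrange equation, the nonnegativity of the second variation and the Weierstrass condition give closed sets. By the Tarski--Seidenberg theorem \cite{BCR}, any condition built from finitely many polynomial inequalities and quantifiers over real variables gives a semialgebraic set.

\begin{Cor}\label{limit}
Let $d$ be sufficiently large. Let $\mathcal C\subset\mathcal P_d$ be either the class of state-independent Lagrangians or the class of Lagrangians convex in $v$ for $t\in[0,1]$. Within $\mathcal C$:
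\begin{itemize}
\item[(i)] no countable list of necessary conditions for strong minimality, each closed or semialgebraic, is jointly sufficient;
\item[(ii)] no countable list of semialgebraic sufficient conditions covers $\mathcal M\cap\mathcal C$;
\item[(iii)] $\mathcal M\cap\mathcal C$ is an $F_\sigma$ set but not a $G_\delta$ set.
\end{itemize}
\end{Cor}

\begin{proof}
For fixed $x$, the inequality $\cL[x]\ge\cL[\bar x]$ is a closed condition on $f$. Intersecting over $\|x\|_0<1/k$ and taking the union over $k$ shows that $\mathcal M$ is $F_\sigma$.

Theorem~\ref{poly} with $\alpha=c=1$ and $\tau=2$, or Theorem~\ref{conv}, gives a polynomial curve $\beta\mapsto f_\beta\in\mathcal C$. The set $B=\{\beta\in[0,1]:f_\beta\in\mathcal M\}$ contains every $\beta$ with $n^2\nr{\beta n}\to\infty$, so it has full measure by the Borel--Cantelli lemma. It is $F_\sigma$ and contains no rational number, so it is meagre. Thus $B$ and its complement are both dense and uncountable, and $B$ is not $G_\delta$ by Baire's theorem. This proves (iii).

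A semialgebraic subset of $[0,1]$ is a finite union of points and intervals. Hence a closed or semialgebraic set containing $B$ omits only finitely many points of $[0,1]$, and a semialgebraic subset of $B$ is finite. Pulling the conditions back along the curve proves (i) and (ii).
\end{proof}

\begin{Remark}
The corollary concerns exact criteria, and does not exclude tests that decide generic cases. Indeed, $\mathcal M$ is a convex cone, and the two curves in the proof lie on its boundary. Likewise, the arithmetic term in \eqref{asym} can affect the sign of $\cE_n$ for large $n$ only if $m(t)=O(t^8)$.
\end{Remark}

\section{Special Cases}
\label{sec:sp}

Take $\alpha=1$ in Theorem~\ref{poly}, so that $\ell=\liminf n^\tau\nr{\beta n}$. For $0<c\le1$, let $B_c$ be the set of $\beta\in[0,1]$ for which $\bar x$ is a strong local minimizer.

Let first $\tau=1$. We recall the theorems of Hurwitz, Markov and Khintchine \cite{Ca}. One always has $\ell\le1/\sqrt5$, with equality on a dense set. The inequality $\ell>1/3$ holds only for quadratic irrationals, while $\ell=1/3$ for uncountably many $\beta$. For almost every $\beta$, $\ell=0$. Therefore:
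\begin{itemize}
\item $B_c$ is empty if $c>1/\sqrt5$;
\item $B_c$ is a countable dense set of quadratic irrationals if $1/3<c<1/\sqrt5$;
\item $B_c$ is an uncountable set of measure zero if $c<1/3$.
\end{itemize}
Moreover, an irrational $\beta$ belongs to $B_c$ for some $c>0$ exactly when its continued fraction has bounded partial quotients.

\medskip

Let now $\tau\ge2$. Roth's theorem \cite{Ca} states that $n^{1+\varepsilon}\nr{\beta n}\to\infty$ for every irrational algebraic $\beta$ and every $\varepsilon>0$. So, for algebraic $\beta$, the function $\bar x$ is a strong local minimizer if and only if $\beta$ is irrational. By the Jarn\'{\i}k--Besicovitch theorem \cite{Fa}, for $\nu>1$ the set of $\beta$ with $\nr{\beta n}<n^{-\nu}$ infinitely often has Hausdorff dimension $2/(\nu+1)$. Letting $\nu\to\tau$ from both sides, we see that $[0,1]\setminus B_c$ has Hausdorff dimension $2/(\tau+1)$.

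\medskip

For state-independent polynomials, neither classical setting behaves in this way. On the real interval $[0,1]$, the function $\bar x$ is a strong local minimizer exactly when there is a number $p$ with $f(t,v)\ge f(t,0)+pv$ for all $t\in[0,1]$ and $v\in\R$. On a finite time scale, strong minimality is local minimality of a polynomial in finitely many variables. Both conditions are semialgebraic in the coefficients of $f$.

\end{document}
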